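# Convergence of Distributed Random Grouping: A Short Proof by One Stochastic Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

*Distributed Random Grouping (DRG)* computes the average of the values in a sensor network by repeatedly averaging within random local groups. For synchronous rounds on a fixed connected graph, Chen, Pandurangan and Xu bounded its running time in terms of algebraic connectivity. We give a shorter proof of their theorem, with the same convergence rate and the same success probability. The proof rests on one observation: the expected matrix of a round remains stochastic when the two suitably scaled Laplacians behind the bound are added to it. Checking this takes one sentence for adjacent nodes and one for nodes at distance two. No formula for the effect of a group on the variance is needed, nor any summation over groups.

**Index Terms**

Randomized algorithms, Distributed averaging, Sensor networks, Algebraic connectivity, Stochastic matrices.

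## I. INTRODUCTION

The nodes of a wireless sensor network often need the average of their measurements. Because nodes and links are unreliable, it is desirable to compute this average by local exchanges, without a global structure such as a tree. In the DRG Ave algorithm of Chen, Pandurangan and Xu [4], randomly chosen leaders recruit their neighbors by a broadcast, and each resulting group replaces its values by their mean.

The main theorem of [4] bounds the number of synchronous rounds after which, on a fixed connected graph, all nodes are likely to be close to the global average. Its proof computes the variance removed by one group as a sum over the edges of a clique. It then sums over all possible leaders, counts how often real and auxiliary edges occur, and regroups the terms into two Laplacian quadratic forms.

In this paper we prove the same theorem without that computation. We check instead that a single matrix has no negative entry. Beyond this check, the running time bound uses only the inequality $2ab\le a^2+b^2$, the variational characterization of algebraic connectivity, and Markov's inequality. No lemma of [4] is assumed.

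## II. RELATED WORK AND COMPARISON

The algorithm and the theorem are due to [4], whose analysis develops the potential method of Ghosh and Muthukrishnan [6]. We keep from [4] the potential, the use of complete groups, and the final application of Markov's inequality. Chen and Hu [3] extend the analysis of DRG to randomly changing graphs.

Spiro [9] gives a short analysis of a closely related process, in which one uniformly chosen edge of a hypergraph is averaged at each step. As in [4], the decrement is expanded into squared pairwise differences, which are collected into a Laplacian. Applied to DRG, that route would also need an extension to simultaneous groups and a comparison of its Laplacian with the two used in [4].

Boyd et al. [2] analyze pairwise gossip by noting that an averaging step is a symmetric projection, so that the expected matrix controls the mean square error. Bénézit et al. [1] apply this idea to larger sets. They point out that lower bounds on the entries of the expected matrix suffice, and turn such bounds into a spectral gap by a path congestion argument. We borrow the projection idea and the use of entrywise bounds, but need no paths.

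The device that replaces them comes from the comparison of Markov chains. Peskun [8] orders reversible chains by their off-diagonal entries. Tierney's treatment [10] of this ordering uses the fact that $I+P_1-P_2$ is stochastic when $P_1$ dominates $P_2$ off the diagonal; see [7] for a recent account of such comparisons. Thus the general tools here are known. Our contribution is to show that, with the right matrix, they eliminate the decrement computation of [4] at no loss in the rate.

## III. OVERVIEW

The network is a fixed connected undirected graph $G(\mathcal V,\mathcal E)$ with $n\ge2$ nodes. Node $i$ has degree $d_i$, and $d=1+\max_i d_i$. Let $\tilde{\mathcal N}(i)$ consist of $i$ and its neighbors. Let $H$ be the graph on $\mathcal V$ joining the pairs at distance one or two in $G$. This is the auxiliary graph of [4].

For a graph $F$ on $\mathcal V$, the Laplacian $\mathcal L_F$ has the degrees on its diagonal, $-1$ at adjacent pairs, and $0$ elsewhere. Its rows sum to zero. Its second smallest eigenvalue $a(F)$ is the *algebraic connectivity* [5], which is positive when $F$ is connected. With $\mathbf u=(1,\dots,1)^T$, the variational characterization of this eigenvalue gives

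$$
\mathbf x^T\mathcal L_F\,\mathbf x\ \ge\ a(F)\,\|\mathbf x\|^2\qquad\text{for all }\mathbf x\perp\mathbf u, \tag{1}
$$

with equality exactly when $\mathcal L_F\mathbf x=a(F)\mathbf x$. Norms are Euclidean and logarithms are natural. A matrix is *stochastic* if its entries are nonnegative and its rows sum to one.

Node $i$ holds a real value $v_i^{(t)}$ after $t$ rounds, and $\bar v$ is the average of the initial values. The goal is to reach $|v_i^{(t)}-\bar v|\le\varepsilon$ at every node. We will write the expected matrix of a round as a stochastic matrix minus a multiple of $\mathcal L_G+\mathcal L_H$. The stochastic part cannot increase the squared error, and by (1) the Laplacians remove a fixed fraction of it.

Section IV recalls the algorithm. Section V states, proves and discusses the theorem, and Section VI concludes. Appendix I settles a side question about one parameter of the bound.

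## IV. ALGORITHM

As in the analysis of [4], the nodes work in synchronous rounds, and the groupings in different rounds are independent. Fig. 1 describes one round.

> **Alg: DRG Ave**
>
> 1. Each node independently becomes a leader with probability $p_g$. Every leader broadcasts a call.
> 2. A non-leader that successfully receives a call joins the caller's group and reports its value. No node joins two groups, and leaders ignore calls.
> 3. All members of a group, including its leader, adopt the mean of their values.

Fig. 1. One round of DRG Ave [4].

A node left out of all groups keeps its value, and we treat it as a group of size one.

If the call of leader $i$ suffers no collision, its group is all of $\tilde{\mathcal N}(i)$ and is called *complete*. Following [4], $p_s$ is the probability of this event given that $i$ is a leader, minimized over $i$. Hence, in every round,

$$
\Pr(i\text{ leads a complete group})\ \ge\ p:=p_gp_s\qquad\text{for all } i\in\mathcal V. \tag{2}
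$$

We assume $p>0$, since otherwise there is no finite bound to prove. Incomplete groups may also form, and the proof allows for them.

## V. ANALYSIS

**Definition 1:** The *error vector* after $t$ rounds is $\mathbf x^{(t)}=\mathbf v^{(t)}-\bar v\mathbf u$, and the *potential* is $\phi_t=\|\mathbf x^{(t)}\|^2$. As in [4], put

$$
\alpha=\frac{a(H)}{a(G)},\qquad \gamma=(1+\alpha)\,a(G)\,\frac{p_gp_s}{d}=\frac pd\,\bigl(a(G)+a(H)\bigr).
$$

If $\phi_0\le\varepsilon^2$, every node is accurate from the start. The remaining case is the main theorem of [4].

**Theorem 2:** Run DRG Ave as in Section IV on a connected undirected graph $G$, from arbitrary real values with potential $\phi_0>\varepsilon^2$, where $\varepsilon>0$. Let $\kappa\ge1$. With probability at least $1-(\varepsilon^2/\phi_0)^{\kappa-1}$, every node satisfies $|v_i-\bar v|\le\varepsilon$ after

$$
\tau=\left\lceil\frac{\kappa\, d\,\log(\phi_0/\varepsilon^2)}{p_g\,p_s\,(1+\alpha)\,a(G)}\right\rceil
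$$

rounds, and at all later times.

### A. Proof of Theorem 2

Let $W$ be the matrix of one round: $W_{jk}=1/|g|$ if $j$ and $k$ lie in the same group $g$, and $W_{jk}=0$ otherwise. It is symmetric and stochastic. Also $W^2=W$, because averaging the same groups a second time changes nothing.

**Lemma 3:** The matrix $M=E[W]+\dfrac pd\,(\mathcal L_G+\mathcal L_H)$ is symmetric and stochastic.

*Proof:* Adding Laplacians preserves symmetry and row sums, so we need only check that the entries it lowers stay nonnegative. Note that $W_{jk}\ge1/d$ whenever $j$ and $k$ share a group. There are two cases.

- If $j,k$ are at distance two, the entry is lowered by $p/d$. By (2), a given common neighbor leads a complete group with probability at least $p$, so $E[W_{jk}]\ge p/d$.
- If $j,k$ are adjacent, the entry is lowered by $2p/d$. Each of them leads a complete group with probability at least $p$, and they cannot both do so in the same round, so $E[W_{jk}]\ge 2p/d$. ∎

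*Proof of Theorem 2:* Since $W$ is symmetric and stochastic, a round maps the error $\mathbf x$ to $W\mathbf x$, and the error stays orthogonal to $\mathbf u$. The new potential is $\mathbf x^TW^2\mathbf x=\mathbf x^TW\mathbf x$. By Lemma 3,

$$
\mathbf x^TM\mathbf x\ \le\ \sum_{j,k}M_{jk}\,\frac{x_j^2+x_k^2}{2}\ =\ \|\mathbf x\|^2 .
$$

The next grouping is independent of $\mathbf x^{(t)}$, so this inequality and (1) give

$$
E[\phi_{t+1}\mid \mathbf x^{(t)}=\mathbf x]\ =\ \mathbf x^TM\mathbf x-\frac pd\,\mathbf x^T(\mathcal L_G+\mathcal L_H)\,\mathbf x\ \le\ (1-\gamma)\,\|\mathbf x\|^2 . \tag{3}
$$

Thus $E[\phi_{t+1}]\le e^{-\gamma}E[\phi_t]$ for every $t$, and Markov's inequality yields

$$
\Pr\Bigl(\max_i|v_i^{(t)}-\bar v|>\varepsilon\Bigr)\ \le\ \Pr(\phi_t>\varepsilon^2)\ \le\ e^{-\gamma t}\,\frac{\phi_0}{\varepsilon^2}. \tag{4}
$$

At $t=\tau\ge(\kappa/\gamma)\log(\phi_0/\varepsilon^2)$, the right side is at most $(\varepsilon^2/\phi_0)^{\kappa-1}$. Once all values lie in $[\bar v-\varepsilon,\bar v+\varepsilon]$, averaging keeps them there. ∎

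### B. Discussion of the proof and the bound

Table I compares the two proofs of the one-round estimate (3), which is where the work of [4] lies. Both start from (2) and end with (1). Between them, the original argument manipulates sums of squared differences of the values. Lemma 3 involves no values at all, and it treats each pair of nodes separately.

TABLE I. THE STEPS OF THE ONE-ROUND ESTIMATE

| Step in [4] | In this paper |
|---|---|
| Expand a group's decrement into squared pairwise differences | Replaced by $W^2=W$ |
| Discard the decrements of incomplete groups and sum over the cliques of all leaders | Not needed |
| Count the occurrences of real and auxiliary edges in the double sum | Replaced by the two sign checks of Lemma 3 |
| Regroup the sums and identify them as Laplacian forms | Replaced by $\mathbf x^TM\mathbf x\le\mathbf x^T\mathbf x$ |

Nothing is lost in the constants, since $\gamma$ is exactly the rate of [4]. Moreover, (3) can hold with equality. On a single edge, $p=p_g(1-p_g)$ and $\gamma=2p$. The potential drops to zero when exactly one node is a leader, which has probability $2p$, and otherwise it is unchanged.

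The bound on the expected running time announced in [4] also follows. Let $T$ be the first round after which all nodes are accurate. By (4),

$$
E[T]=\sum_{t\ge0}\Pr(T>t)\ \le\ 1+\int_0^\infty\min\Bigl\{1,\ e^{-\gamma s}\frac{\phi_0}{\varepsilon^2}\Bigr\}\,ds\ =\ 1+\frac{1+\log(\phi_0/\varepsilon^2)}{\gamma}.
$$

Finally, the statement in [4] describes $\alpha$ as greater than $1$, while its proof shows $\alpha\ge1$. Strict inequality fails for a complete graph, where $H=G$. Appendix I shows that this is the only exception. The proof of Theorem 2 does not use either inequality, and it covers complete graphs as well.

## VI. CONCLUSION

We have reproved the running time bound of Chen, Pandurangan and Xu for synchronous DRG Ave on a fixed connected graph, with its original rate and success probability. The analysis reduces to two facts: a round is a symmetric projection $W$, and $E[W]+\frac{p_gp_s}{d}(\mathcal L_G+\mathcal L_H)$ is a symmetric stochastic matrix.

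## APPENDIX I

### THE PARAMETER $\alpha$

This appendix is not needed for the running time bound. It uses a result of Fiedler [5]: if $G$ is not complete, then $a(G)$ is at most the vertex connectivity of $G$, and hence at most its minimum degree.

**Proposition 4:** Let $G$ be connected with $n\ge2$. Then $\alpha=1$ if $G$ is complete, and $\alpha>1$ otherwise.

*Proof:* If $G$ is complete, then $H=G$. Suppose that $G$ is not complete and that $a(H)\le a(G)$. Take a unit eigenvector $\mathbf x\perp\mathbf u$ of $\mathcal L_H$ with eigenvalue $a(H)$. By (1),

$$
a(G)\ \ge\ a(H)\ =\ \mathbf x^T\mathcal L_G\mathbf x+\sum_{\{j,l\}:\ \mathrm{dist}(j,l)=2}(x_j-x_l)^2\ \ge\ a(G).
$$

Equality holds throughout. Therefore $\mathcal L_G\mathbf x=a(G)\mathbf x$, and nodes at distance two have equal entries in $\mathbf x$.

Since $\mathbf x$ is not constant and $G$ is connected, some edge $\{j,k\}$ has $x_j\ne x_k$. Subtracting the eigenvalue equations at $j$ and $k$ gives

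$$
a(G)\,(x_j-x_k)=\sum_{l\in\tilde{\mathcal N}(j)}(x_j-x_l)+\sum_{l\in\tilde{\mathcal N}(k)}(x_l-x_k).
$$

A node $l$ in both sets contributes $x_j-x_k$ in total. A node only in $\tilde{\mathcal N}(j)$ is at distance two from $k$, so $x_l=x_k$ and it also contributes $x_j-x_k$. The same holds, symmetrically, for a node only in $\tilde{\mathcal N}(k)$. Hence $a(G)=|\tilde{\mathcal N}(j)\cup\tilde{\mathcal N}(k)|>d_j$, which contradicts Fiedler's bound. ∎
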